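# Particle filters with crossover. Polynomial cost when posterior disagreement has small treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of exact Bayesian inference is exponential in the treewidth of the model. This work shows that for approximate inference, with observations drawn from the model, it is enough to control the treewidth of *the set where two independent posterior samples disagree*. Suppose that the model has $n$ variables, bounded degree and a bounded alphabet, and that this treewidth is at most $w$ at every step with high probability. Then a particle filter with selection, mutation and crossover steps approximates the joint posterior distribution in total variation at cost $n^{O(w)}$. No assumption of posterior independence, weak interaction, mixing or positivity is made. The proof rests on a nonlinear Poincaré inequality for crossover, which is false for mutation alone.

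Two consequences are given. Multitarget tracking on a grid has polynomial cost below a positive birth rate, for every motion model of bounded speed and every sensor of finite range. Also, if some tracker makes only sparse errors, however expensive it may be, then the full posterior distribution can be sampled at polynomial cost.

**Keywords:** Bayesian filtering, particle filtering, crossover, multitarget tracking, treewidth, Poincaré inequality

## 1 Introduction

Consider $n$ random variables attached to the nodes $v=1,\dots,n$, listed in the order in which they are produced. Some nodes carry a hidden variable $X_v$ with values in a finite set $E$, and the others carry an observation $Y_v$. Given all earlier variables, the variable at node $v$ has distribution

$$p_v(z\mid X_{{\rm pa}(v)})\,q_v(dz)\qquad\text{with}\qquad 0\le p_v\le\kappa\ .$$

Here ${\rm pa}(v)$ is a set of earlier hidden nodes, $\kappa\ge\max(2,|E|)$, and $q_v$ is a probability distribution. At a hidden node $q_v$ is uniform on $E$, so the bound on $p_v$ is automatic. At an observed node the bound holds for instance if there are at most $\kappa$ different conditional distributions, with $q_v$ their average. This covers a pixel with Gaussian noise of any variance. A hidden Markov model with a vector state has one node per component and per time instant.

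The object of interest is the joint posterior distribution

$$\mu_k=\text{law of }(X_v,\ v\le k)\text{ given }(Y_v,\ v\le k)\ .$$

Standard particle filters may need exponentially many particles to approximate it [2], because a particle is kept or discarded as a whole. The remedies [18, 21] used in multitarget tracking assume posterior independence between targets. Cuillery and Le Gland [6] proposed to avoid this assumption with a *crossover* step, implemented as an auxiliary Markov transition. They showed that their optimal design does not increase the one-step variance. The question addressed here is when crossover can bring the cost down to a polynomial.

Let $G_k$ be the graph on the hidden nodes up to $k$ in which two nodes are adjacent if both belong to $\{v\}\cup{\rm pa}(v)$ for some $v\le k$. The *disagreement graph* of two configurations $x,x'$ is the subgraph of $G_k$ induced on

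$$\Delta(x,x')=\{v : x_v\ne x'_v\}\ .$$

Throughout, $\|\cdot\|$ is the total variation distance and $\|\cdot\|_1$ is the $\ell^1$ norm. Cost is counted in arithmetic operations, evaluations of the $p_v$, and elementary random draws.

**Theorem 1.1** *Assume that each hidden node has at most $d$ children, and let $w\ge1$. Let $\beta_k$ be the probability, averaged over the observations, that the disagreement graph of two independent samples from $\mu_k$ has treewidth larger than $w$. For any $\varepsilon\in(0,1)$, Algorithm 2 below can be run at cost $(n\kappa^{d+1})^{O(w)}\,\varepsilon^{-O(1)}$, and produces at each step $k$ samples from a distribution $\mu_k^N$ such that*

$$\mathbb E\,\|\mu_k^N-\mu_k\|\le\varepsilon+500\,(\beta_1+\dots+\beta_k)\ .\tag{1}$$

Given the observations, the true configuration is itself a sample from $\mu_k$. The hypothesis therefore concerns only the shape of the errors made by an ideal Bayesian sampler. These errors may be numerous, and may form arbitrarily long paths or large trees.

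The junction tree algorithm [12] is exponential in the treewidth of $G_n$ itself, and for exact inference in the worst case this is essentially unavoidable under standard complexity assumptions [11]. The guarantees for factored filters [4] and block particle filters [17] allow large treewidth, but require mixing and weak interaction. Crossover as a sampling method goes back to [15], and Caputo and Sinclair [5] obtained convergence rates for it at high temperature. I know of no earlier guarantee in terms of the treewidth of posterior disagreement.

Several ingredients are borrowed.

- Markov moves inside a particle filter are due to [7], and the exchange of disagreement clusters appears in [3, 8].
- Holes, and the encoding in Lemma 4.2, follow the canonical path method of Jerrum and Sinclair [10]. That method sweeps through the disagreement set in a linear order, so it is suited to pathwidth and not to treewidth.
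- The use of exchanges to make the effect of a move independent of its context appears, as I recall, for alternating cycles in [14].
- Poincaré inequalities with an exceptional set are used along annealing paths in [9]. Appendix A combines the entropy argument of [13] with the conditioning argument of [16].

The result is a complexity statement. The exponents are large and have not been optimized, and the cost is polynomial in the time horizon rather than uniform in it.

Section 2 states a more general form of the theorem and Section 3 describes the filter. Section 4 proves the Poincaré inequality, and Section 5 deduces the error bound. Sections 6 and 7 verify the hypothesis in two situations.

## 2 Basics on disagreement graphs

A *dictionary* is an explicitly given family $\mathcal D$ of sets of hidden nodes, with $\emptyset\in\mathcal D$. Write $B^+$ for the union of $B$ and of its children. The size of the dictionary is

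$$D=\sum_{B\in\mathcal D}\kappa^{|B^+|}\ .$$

At step $k$, the words connected, component and neighbour refer to the graph $G_k$.

**Definition 2.1** Let $\Delta=\Delta(x,x')$. A nonempty connected set $C\subset\Delta$ is *separable* if there is a set $B\in\mathcal D$ such that

- $B$ meets $C$, and contains every neighbour of $C$ in $\Delta\setminus C$,
- every component of $C\setminus B$ is separable.

This is an induction on $|C|$. The configurations $x$ and $x'$ are *compatible*, written $x\sim x'$, if every component of $\Delta$ is separable.

By the first condition, the components of $C\setminus B$ are also components of $\Delta\setminus B$.

**Lemma 2.2** *If the disagreement graph has a tree decomposition whose bags have the form $B\cap\Delta$ with $B\in\mathcal D$, then $x\sim x'$. Compatibility can be decided at cost polynomial in $n$ and $D$.*

Proof. Root the tree. The bags that meet a connected set $C$ form a subtree, with a top vertex $t(C)$. The claim is that $C$ is separable whenever each of its neighbours in $\Delta\setminus C$ lies in a bag above $t(C)$.

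Such a neighbour also shares a bag with a node of $C$, at or below $t(C)$. Hence it lies in the bag $B\cap\Delta$ of $t(C)$. If $C'$ is a component of $C\setminus B$, then its neighbours in $\Delta\setminus C'$ lie in $B$, and $t(C')$ is below $t(C)$. The claim follows by induction, and it applies to the components of $\Delta$.

Every set met in Definition 2.1 is a component of $\Delta\setminus B$ for some $B\in\mathcal D$. There are at most $nD$ such sets, and they can be examined in order of increasing size, as in [1]. □

**Theorem 2.3** *Let $\mathcal D$ be any dictionary, and let*

$$\beta_k=\mathbb E\,[\,\mu_k\otimes\mu_k\{(x,x'):x\not\sim x'\}\,]\ .$$

*For any $\varepsilon\in(0,1)$, Algorithm 2 can be run at cost polynomial in $n,\kappa,D,1/\varepsilon$, so that (1) holds for every $k$. The degree of the polynomial is an absolute constant.*

Theorem 1.1 is the case where $\mathcal D$ consists of all sets of at most $w+1$ hidden nodes, for which $D\le(1+n\kappa^{d+1})^{w+1}$. If instead $\mathcal D$ contains the bags of a junction tree of the model, then $\beta_k=0$ for every $k$.

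**Remark 2.4** The exponent in Theorem 1.1 is unlikely to be reducible to $o(w)$. Let each of $w$ tokens descend at random its own binary tree with $m$ leaves. Copy the leaf indicators from round to round. In each round, compute the parity of a known subset of the leaves with binary gates, and observe it with noise. Each token contributes $O(1)$ paths per round to the disagreement graph, whose treewidth is therefore $O(w)$. Sampling from this posterior solves the sparse noisy parity problem, for which the best known algorithms take time $m^{\Theta(w)}$, see [19].

## 3 Particle filter with holes and crossover

The filter works on an augmented state space, in which a particle may have a hole. Fix $\alpha\in(0,1/10]$, let $\tilde p_v=(1-\alpha)\,p_v+\alpha$, and define the following *auxiliary model*.

- A hole $B\in\mathcal D$ is drawn from the distribution $\rho$, where $\rho(B)=\alpha\,\kappa^{|B^+|}/D$ for $B\neq\emptyset$, and $\rho(\emptyset)\ge1-\alpha$ is the remaining mass.
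- The nodes in $B$ receive no value, the nodes in $B^+\setminus B$ are drawn from $q_v$, and the other nodes are drawn from $\tilde p_v\,q_v$.

A particle $z$ at step $k$ consists of a hole $B$ and of values at the hidden nodes $v\le k$ outside $B$. Configurations are the particles with an empty hole. By convention, a particle with a nonempty hole is compatible with nothing.

The posterior distribution in the auxiliary model is

$$\pi_k(z)\propto\rho(B)\ |E|^{-m(z)}\prod_{v\le k,\ v\notin B^+}\tilde p_v(z_v\mid z_{{\rm pa}(v)})\ ,\tag{2}$$

where $m(z)$ is the number of values carried by $z$, and $z_v=Y_v$ at observed nodes. Each $\tilde p_v$ lies in $[\alpha,\kappa]$, and the normalizing constant is at most $\kappa$ raised to the number of observed nodes. Hence

$$\pi_k(z)\ge e^{-L}\qquad\text{with}\qquad L=\log(D\,\kappa^n/\alpha^{n+1})\ ,\tag{3}$$

and in particular there are at most $e^L$ particles. Moreover, if $z$ is obtained from a configuration $x$ by making the hole $B$, and if this erases $i$ values, then (2) gives

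$$\pi_k(x)\le (D/\alpha)\ |E|^{-i}\ \pi_k(z)\ .\tag{4}$$

The index $k$ is dropped when it is fixed.

**Mutation.** Two distinct particles are *close* if they agree outside the union of their holes. A particle is close to at most $D^2$ others. The mutation kernel is

$$M(z,z')=D^{-2}\min(1,\pi(z')/\pi(z))$$

for $z'$ close to $z$, with the remaining mass at $z$. It is reversible for $\pi$.

**Crossover.** Let $z,z'$ have the same hole, and let $S$ be a union of components of their disagreement graph. Write $(z^S,z'^S)$ for the pair obtained by exchanging the values on $S$.

**Lemma 3.1** *The exchange preserves the disagreement set, and $\pi(z^S)\,\pi(z'^S)=\pi(z)\,\pi(z')$.*

Proof. The first statement is clear. The disagreeing nodes involved in a given factor of (2) are pairwise adjacent, so they are all in $S$ or all outside $S$. The two values of this factor are therefore either exchanged or unchanged. □

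The crossover kernel $\Pi$ exchanges each component independently with probability $1/2$, and does nothing if the holes differ. It draws uniformly from a class of pairs on which $\pi\otimes\pi$ is constant. Therefore the kernel

$$R=\tfrac12\,I+\tfrac14\,M\otimes I+\tfrac14\,\Pi$$

on pairs is reversible for $\pi\otimes\pi$. It defines an auxiliary Markov transition from a population $\xi=(\xi^1,\dots,\xi^N)$ to a single particle.

**Algorithm 1: Auxiliary transition $\Gamma_k(\xi,\cdot)$**

> 1. Copy the population $\xi$, in a uniformly random order.
> 2. Draw $t$ uniformly in $\{0,\dots,N^2-1\}$.
> 3. Repeat $t$ times: choose uniformly an ordered pair of distinct positions, and apply $R$ to the two particles.
> 4. Return the first particle.

Given the population $\xi_k$ at step $k$, let

$$A_k=\{x : x\sim\xi_k^i\text{ for at least }4N/5\text{ indices }i\}\ .$$

Offspring outside $A_k$ are discarded. The convergence result below says nothing about them, and discarding them prevents their errors from being passed on. At step $0$, the transition $\Gamma_0$ returns the empty configuration, which is the only element of $A_0$.

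**Algorithm 2: Particle filter with crossover, step $k$**

> Independently for $i=1,\dots,N$, repeat the following until $x$ is accepted, and set $\xi_k^i=x$.
>
> 1. Sample $x$ from $\Gamma_{k-1}(\xi_{k-1},\cdot)$, and reject it if $x\notin A_{k-1}$.
> 2. If node $k$ is hidden, append to $x$ a value drawn from $\tilde p_k(\cdot\mid x_{{\rm pa}(k)})\,q_k$, and accept.
> 3. If node $k$ is observed, accept with probability $\tilde p_k(Y_k\mid x_{{\rm pa}(k)})/\kappa$.
>
> To produce an output, sample from $\Gamma_k(\xi_k,\cdot)$ until the result lies in $A_k$.

Any rejection loop that has not ended after $N$ trials returns an arbitrary configuration. The distribution of an output, given $\xi_k$ and the observations, is denoted $\mu_k^N$. The total cost is polynomial in $n$, $\kappa$, $D$ and $N$.

## 4 A Poincaré inequality for crossover

Let $\nu=f\,\pi$ be any probability distribution on particles. Its failure to be in equilibrium under mutation and under crossover is measured by

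$$\mathcal M(\nu)=\sum_{z,z'}\pi(z)\,M(z,z')\,|f(z)-f(z')|\qquad\text{and}\qquad\mathcal C(\nu)=\|\nu\otimes\nu-(\nu\otimes\nu)\,\Pi\|_1\ .$$

The aim is to bound

$$\mathcal V(\nu)=\sum_{x\sim x'}\pi(x)\,\pi(x')\,|f(x)-f(x')|\ .$$

The first lemma says that, near crossover equilibrium, the losses in $f$ caused by changing different components are subadditive. This will allow the branches of a tree decomposition to be treated separately.

**Lemma 4.1** *There is a function $e\ge0$ on pairs of particles, with*

$$\sum_{z,z'}\pi(z)\,\pi(z')\,e(z,z')\le2n\sqrt{\mathcal C(\nu)}\ ,\tag{5}$$

*and with the following property. If $z,z'$ have the same hole, $C$ is a component of their disagreement graph and $S$ is a union of other components, then*

$$(f(z)-f(z^{S\cup C}))^+\le(f(z)-f(z^S))^++(f(z)-f(z^C))^++e(z,z')+e(z^S,z'^S)\ .\tag{6}$$

Proof. A *pattern* $\sigma$ consists of

- a hole $B$, and a connected set $C$ disjoint from $B$,
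- two assignments $a,b\in E^C$ that differ at every node,
- values on the set $\partial C$ of the neighbours of $C$ outside $B\cup C$.

Let $\omega$ denote the values at the remaining nodes, and write $(a,\omega)$ and $(b,\omega)$ for the resulting particles. The components of a pair $(z,z')$ with a common hole correspond exactly to the patterns for which $z=(a,\omega)$ and $z'=(b,\omega')$ for some $\omega,\omega'$. If $w_\sigma$ is the probability of this event under $\pi\otimes\pi$, then $\sum_\sigma w_\sigma\le n$.

No factor of (2) involves both $C$ and $\omega$. Hence $\omega$ has the same conditional distribution under $\pi$ whether $C$ carries $a$ or $b$. Write $\mathbb E_\sigma$ for the expectation over independent $\omega,\omega'$ with this distribution. Put

$$u(\omega)=f(a,\omega)\ ,\qquad v(\omega)=f(b,\omega)\ ,\qquad\bar u=\mathbb E_\sigma u\ ,\qquad\bar v=\mathbb E_\sigma v\ ,\qquad s=\max(\bar u,\bar v)\ ,$$

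and

$$r=\bar v/s\in[0,1]\ ,\qquad e_\sigma(\omega)=|u(\omega)\,\bar v-v(\omega)\,\bar u|/s\ .$$

If $s=0$, then $u=v=0$, and one takes $r=1$ and $e_\sigma=0$. Define $e(z,z')$ as the sum of $e_\sigma(\omega)$ over the patterns of the pair, and as $0$ if the holes differ.

Two pointwise inequalities hold:

$$r\,u-v\le e_\sigma\qquad\text{and}\qquad(1-r)\,u\le(u-v)^++e_\sigma\ .$$

The first follows from $\bar u\le s$. The second is trivial if $r=1$, and otherwise $s=\bar u$ and $e_\sigma=|ru-v|$.

Now $S$ is disjoint from $C\cup\partial C$. So $z=(a,\omega)$ and $z^S=(a,\omega_S)$, with the same pattern for the two pairs. Then

$$u(\omega)-v(\omega_S)\le(1-r)\,u(\omega)+r\,(u(\omega)-u(\omega_S))+e_\sigma(\omega_S)\ ,$$

and (6) follows.

To prove (5), let $\iota_\sigma=\mathbb E_\sigma|u(\omega)\,v(\omega')-v(\omega)\,u(\omega')|$. Jensen's inequality gives $s\,\mathbb E_\sigma e_\sigma\le\iota_\sigma$, while $\mathbb E_\sigma e_\sigma\le2s$. Hence $(\mathbb E_\sigma e_\sigma)^2\le2\,\iota_\sigma$.

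Let $P=\nu\otimes\nu$, and let $g_i$ be the involution on pairs that exchanges the component containing node $i$, if there is one. It preserves $P\,\Pi$, so $\|P-P\circ g_i\|_1\le2\,\mathcal C(\nu)$. By Lemma 3.1,

$$\sum_\sigma w_\sigma\,\iota_\sigma=\sum_{z,z'}\ \sum_C\,|P(z,z')-P(z^C,z'^C)|\le\sum_i\|P-P\circ g_i\|_1\le2n\,\mathcal C(\nu)\ .$$

The Cauchy–Schwarz inequality now gives $\sum_\sigma w_\sigma\,\mathbb E_\sigma e_\sigma\le(n\cdot4n\,\mathcal C(\nu))^{1/2}$. □

Let $x,x'$ be configurations with disagreement set $\Delta$, let $B\in\mathcal D$, and let $S$ be a union of components of $\Delta\setminus B$. Denote by $Z(B,S)$ the pair of particles obtained by making the hole $B$ in both configurations and then exchanging $S$. A *rule* assigns such a pair $(B,S)$ to some of the pairs $(x,x')$, as a function of $\Delta$ only.

**Lemma 4.2** *For any rule, the image under $Z(B,S)$ of $\pi\otimes\pi$, restricted to the pairs where the rule is defined, is at most $(D/\alpha)^2\ \pi\otimes\pi$.*

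Proof. Let $(z,z')$ be an image pair, with a hole $B$ that erases $i$ values in each particle. The erased values can be chosen in $|E|^{2i}$ ways. Together with $(z,z')$ they determine $\Delta$, hence $S$, hence $(x,x')$. By (4) and Lemma 3.1, each preimage has mass at most $(D/\alpha)^2\,|E|^{-2i}\,\pi(z)\,\pi(z')$. □

**Proposition 4.3** *For every probability distribution $\nu$,*

$$\mathcal V(\nu)\le4n\,(D/\alpha)^2\,\big[\,D^2\,\mathcal M(\nu)+2n\sqrt{\mathcal C(\nu)}\,\big]\ .$$

Proof. Let $x\sim x'$. Run the recursion of Definition 2.1 from the components of $\Delta$, making all choices as functions of $\Delta$. Let $\mathcal F$ be the family of connected sets met along the way, listed in an order that depends on $\Delta$ only. For $C\in\mathcal F$, let

- $B_C$ be the element of $\mathcal D$ chosen for $C$,
- $B_C^-$ be the element chosen for the parent of $C$ in the recursion, with $B_C^-=\emptyset$ if $C$ is a component of $\Delta$,
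- $S_C$ be the union of the siblings of $C$ that precede it.

The sets $C\cap B_C$ are nonempty and disjoint, so $|\mathcal F|\le n$.

Write $F(B,S)$ for the value of $f$ at the first particle of $Z(B,S)$, write $e(B,S)=e(Z(B,S))$, and let

$$J(B,S)=(F(B,\emptyset)-F(B,S))^+\ .$$

Inequality (6) reads

$$J(B_C^-,S_C\cup C)\le J(B_C^-,S_C)+J(B_C^-,C)+e(B_C^-,\emptyset)+e(B_C^-,S_C)\ .$$

The triangle inequality gives

$$J(B_C^-,C)\le J(B_C,C\setminus B_C)+|F(B_C^-,\emptyset)-F(B_C,\emptyset)|+|F(B_C^-,C)-F(B_C,C\setminus B_C)|\ .$$

The set $C\setminus B_C$ is the union of the children of $C$, and $J(B,\emptyset)=0$. Starting from $J(\emptyset,\Delta)=(f(x)-f(x'))^+$ and applying the two inequalities down the recursion yields

$$\begin{aligned}(f(x)-f(x'))^+\le\sum_{C\in\mathcal F}\big[\ &e(B_C^-,\emptyset)+e(B_C^-,S_C)+|F(B_C^-,\emptyset)-F(B_C,\emptyset)|\\&+|F(B_C^-,C)-F(B_C,C\setminus B_C)|\ \big]\ .\end{aligned}$$

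Fix $i\le n$, and integrate the term of the $i$-th element of $\mathcal F$ against $\pi\otimes\pi$. Every pair $(B,S)$ in this term is given by a rule. By Lemma 4.2 and (5), each of the first two summands contributes at most $(D/\alpha)^2\,2n\sqrt{\mathcal C(\nu)}$.

Each of the last two summands compares two particles that are equal or close. Indeed, outside $B_C^-\cup B_C$ both coincide with $x$ in the first case, and with $x^C$ in the second case. By Lemma 4.2 applied to each particle separately, they equal a given close pair $(z,z')$ with probability at most

$$(D/\alpha)^2\min(\pi(z),\pi(z'))=(D/\alpha)^2\,D^2\,\pi(z)\,M(z,z')\ .$$

So each of these summands contributes at most $(D/\alpha)^2D^2\,\mathcal M(\nu)$. It remains to sum over $i$, and to note that by symmetry $\mathcal V(\nu)$ is twice the integral of $(f(x)-f(x'))^+$ over compatible pairs. □

**Remark 4.4** The crossover term cannot be removed, even at treewidth one. The example is close in spirit to the test problem of [20]. Take a complete binary tree with $n$ nodes and depth $h$, in which a uniform bit at the root is copied to all nodes. Let $\mathcal D$ consist of $\emptyset$ and the edges, and let $\alpha\le n^{-2}$.

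If a configuration has at most $j$ edges with unequal ends, then its number of ones is a signed sum of at most $j+1$ subtree sizes. This leaves at most $(2h+3)^{j+1}$ possible values. Hence, for some $j$ of order $\log n/\log\log n$, two consecutive values $s-1,s$ in $[1,n-1]$ are missed.

A mutation changes the number of ones by at most two, and a hole touches at most five edges. So if $\nu$ is $\pi$ conditioned on having at most $s$ ones, then $\mathcal M(\nu)=O((n\alpha)^{j-5})$. This is smaller than any power of $1/n$, whereas $\mathcal V(\nu)$ stays bounded away from zero.

## 5 Approximation error of the particle filter

Let $c(z)=\pi\{z':z'\sim z\}$. On particles for which $c$ is large, the auxiliary transition reproduces $\pi$, whatever the population it starts from.

**Proposition 5.1** *Let $N\ge L$. For every population $\xi$ and every nonempty set $A\subset\{c\ge2/3\}$,*

$$\sum_{x\in A}|\,\Gamma(\xi,x)-\Gamma(\xi,A)\,\pi(x\mid A)\,|\le\delta\qquad\text{with}\qquad\delta=1152\,n^2D^4\alpha^{-2}\,(L/N)^{1/4}\ .$$

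Proof. Let $\nu=f\pi$ be any probability distribution, and let $h(x)=\sum_{y\sim x}\pi(y)\,|f(x)-f(y)|$. For $x,x'\in A$, the configurations compatible with both have mass at least $1/3$, so

$$|f(x)-f(x')|\le3\,(h(x)+h(x'))\ .$$

Multiplying by $\pi(x)\,\pi(x'\mid A)$ and summing over $A\times A$ gives

$$\sum_{x\in A}|\,\nu(x)-\nu(A)\,\pi(x\mid A)\,|\le6\,\mathcal V(\nu)\ .$$

The left-hand side is convex in $\nu$. By Lemma A.1, $\Gamma(\xi,\cdot)$ is the mean of a random distribution $\nu$ such that $\mathbb E[\mathcal M(\nu)+\mathcal C(\nu)]\le36\sqrt{L/N}$. Proposition 4.3 and Jensen's inequality give the result. □

Proof of Theorem 2.3. Take $\alpha=\varepsilon/(3000\,(n+1)^2)$, put $\delta'=4\kappa\delta/\alpha$, and take $N\ge L$ such that

$$n\,(4L\delta'+2e^{L-N/200})+2\delta\le\varepsilon/2\ .\tag{7}$$

This holds for some $N$ polynomial in $n,\kappa,D,1/\varepsilon$. Since $L\ge5$, it implies $\delta'\le1/40$. Note also that $\delta\ge1/N$.

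*Change of model.* The true and the auxiliary models can be coupled so that they coincide except with probability at most $\alpha'=(n+1)\,\alpha$. Comparing first the joint distributions and then the distributions of the observations gives

$$\mathbb E\,\|\mu_k-\pi_k\|\le2\alpha'\ .\tag{8}$$

Write $\tilde{\mathbb E}$ for the expectation when the observations come from the auxiliary model, and let $\tilde\beta_k=\tilde{\mathbb E}\,[\pi_k\otimes\pi_k\{z\not\sim z'\}]$. This is the probability that a sample from $\pi_k$ is incompatible with the hidden particle of the auxiliary model. The coupling and (8) give $\tilde\beta_k\le\beta_k+3\alpha'$, with $\beta_0=0$.

Let $A_k^-=\{c_k\ge9/10\}$, a set that depends on the observations only. Define

$$a_k=\pi_k\{z\notin A_k^-\}\qquad\text{and}\qquad a_k'=\pi_k\{z:\text{the restriction of }z\text{ to step }k-1\text{ is not in }A_{k-1}^-\}\ .$$

Markov's inequality and the tower property give

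$$\tilde{\mathbb E}\,a_k\le10\,\tilde\beta_k\qquad\text{and}\qquad\tilde{\mathbb E}\,a_k'=\tilde{\mathbb E}\,a_{k-1}\le10\,\tilde\beta_{k-1}\ .\tag{9}$$

*One step.* Fix the observations. Say that step $k$ is *successful* if

$$A_k^-\subset A_k\subset\{c_k\ge2/3\}\qquad\text{and}\qquad\Gamma_k(\xi_k,A_k)\ge1/2\ .$$

In that case Proposition 5.1 gives

$$\|\,\Gamma_k(\xi_k,\cdot\mid A_k)-\pi_k(\cdot\mid A_k)\,\|\le\delta\ .\tag{10}$$

Step $0$ is successful, and satisfies (10) trivially.

Condition on the run up to a successful step $k-1$, and assume $a_k'\le1/40$. The particles $\xi_k^i$ are independent, with a common distribution $\lambda$.

Extension or selection, as in Algorithm 2, transforms $\pi_{k-1}(\cdot\mid A_{k-1})$ into the distribution $\lambda^*$ obtained by conditioning $\pi_k$ on the restriction being in $A_{k-1}$. Thus $\lambda^*\le\pi_k/(1-a_k')$. The likelihood lies in $[\alpha,\kappa]$, so this operation multiplies the error (10) by at most $2\kappa/\alpha$. Each trial is accepted with probability at least $\alpha/2\kappa$, so the loop is cut short with probability at most $2\kappa/(\alpha N)$. Therefore

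$$\|\lambda-\lambda^*\|\le\delta'\qquad\text{and}\qquad\|\lambda-\pi_k\|\le a_k'+\delta'\le1/20\ .$$

Write $\lambda=(1-\theta)\,\lambda_1+\theta\,\lambda_2$ with probability distributions $\lambda_1,\lambda_2$, where $(1-\theta)\,\lambda_1=\min(\lambda,\lambda^*)$ and $\theta\le\delta'$. Convexity of the relative entropy $H$ and (3) give

$$H(\lambda\mid\pi_k)\le(1-\theta)\,\log\frac1{(1-\theta)(1-a_k')}+\theta L\le2a_k'+2L\delta'\ .$$

Two events now ensure that step $k$ is successful.

- For every particle $z$, the fraction of the $\xi_k^i$ compatible with $z$ is within $1/20$ of its mean, hence within $1/10$ of $c_k(z)$. This implies $A_k^-\subset A_k\subset\{c_k\ge7/10\}$. By Hoeffding's inequality and a union bound, it fails with probability at most $2e^{L-N/200}$.
- $\Gamma_k(\xi_k,A_k^-)\ge1/2$. By Lemma A.2 and Markov's inequality, this fails with probability at most $2\,(H(\lambda\mid\pi_k)+2a_k)$.

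The case $a_k'>1/40$ is covered by adding $40\,a_k'$. So the probability that $k$ is the first unsuccessful step is at most

$$44\,a_k'+4\,a_k+4L\delta'+2e^{L-N/200}\ .$$

*Conclusion.* If step $k$ is successful, then the output loop is cut short with probability at most $2^{-N}\le\delta$, and (10) gives $\|\mu_k^N-\pi_k\|\le2\delta+a_k$. Summing the failure probabilities and using (7) and (9) yields

$$\tilde{\mathbb E}\,\|\mu_k^N-\pi_k\|\le\varepsilon/2+480\sum_{i=0}^k\tilde\beta_i\ .$$

Returning to the true model costs $\alpha'$, and replacing $\pi_k$ with $\mu_k$ costs $2\alpha'$ by (8). Since $1440\,(n+1)\,\alpha'+3\alpha'\le\varepsilon/2$, the bound (1) follows. □

## 6 Application to multitarget tracking

In this section and the next, each hidden node has at most $d$ children and at most $d$ neighbours in $G_n$.

**Corollary 6.1** *Assume that for all $k$ and $l$, the disagreement graph of two independent samples from $\mu_k$ contains a connected set of $l$ nodes with probability at most $Ke^{-cl}$, where $K\ge1$ and $c>0$. Then $\mathbb E\|\mu_k^N-\mu_k\|\le\varepsilon$ can be achieved for all $k$ at a cost polynomial in $nK/\varepsilon$. The polynomial depends on $d$, $\kappa$ and $c$ only.*

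Proof. Let $\mathcal D$ consist of $\emptyset$ and of the connected sets of $G_n$ with at most $l$ nodes. Each such set is the range of a walk with $2l$ positions. So there are at most $n\,(d+1)^{2l}$ of them, and $D\le1+n\,(d+1)^{2l}\kappa^{(d+1)l}$.

A component $C$ with at most $l$ nodes is separable, with $B=C$. Hence $\beta_k\le Ke^{-cl}$. Take $l=\lceil c^{-1}\log(1000\,nK/\varepsilon)\rceil$, and apply Theorem 2.3 with $\varepsilon/2$. □

Consider now targets that appear, move and disappear on a grid. The hidden nodes are the pairs (cell, time), seen as points of $\mathbb Z^m$ with the supremum distance. The value of a node is either *empty*, or describes the targets in the cell, with their velocities, amplitudes, next moves and so on, within a finite set $E$. The observed nodes are pixels, and each pixel depends in an arbitrary way on nearby cells. This includes track-before-detect models with overlapping point spread functions of finite support. Assume that

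- adjacent nodes of $G_n$ are within distance $r$,
- the lifetimes $\ell_u$ of the targets born at the nodes $u$, with $\ell_u=0$ if there is no birth, are independent, and $\mathbb P[\ell_u\ge i]\le b\,s^{i-1}$ for $i\ge1$, where $0<s<1$,
- every nonempty node lies on a track, and the track born at $u$ has at most $\ell_u$ nodes, all within distance $r\ell_u$ of $u$.

Thus $b$ bounds the birth probability and $s$ bounds the survival probability. The motions may interact, and may be deterministic.

**Theorem 6.2** *There is $b_0>0$, depending on $m$, $r$ and $s$ only, with the following property. If $b\le b_0$, then $\mathbb E\|\mu_k^N-\mu_k\|\le\varepsilon$ can be achieved for all $k$ at a cost polynomial in $n/\varepsilon$. The polynomial depends on $m,r,s,d,\kappa$ only.*

The number of targets may be proportional to the area of the scene. Neither the threshold nor the cost depends on the signal-to-noise ratio.

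Proof. Let $c=\frac12\log(1/s)$ and $C_0=\sum_{i\ge1}s^{i-1}e^{ci}\,(2ri+1)^m<\infty$. For a finite set $W\subset\mathbb Z^m$, the number $U(W)$ of nonempty nodes in $W$ is at most $\sum_u\ell_u\,1\{{\rm dist}(u,W)\le r\ell_u\}$. By independence,

$$\mathbb E\,e^{c\,U(W)}\le\exp(b\,C_0\,|W|)\ .\tag{11}$$

Fix an integer $h\ge12\,(1+m\log3)/c$, and let $l\ge h$. A connected set of $l$ nodes is the range of a walk with $2l$ positions. Mark every $h$-th position, and round the marks down to the lattice $rh\,\mathbb Z^m$. There are $j=\lceil2l/h\rceil\le3l/h$ rounded marks, and consecutive ones differ by at most one lattice step in each coordinate. The set is contained in the union $W$ of the cubes of radius $2rh$ around the rounded marks. There are at most $n\,3^{mj}$ possible sets $W$, each of size at most $j\,(4rh+1)^m$.

If two posterior samples disagree on a connected set of $l$ nodes, then one of them has at least $l/2$ nonempty nodes in that set. Averaged over the observations, each sample has the prior distribution. By (11), the probability of this event is at most

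$$2n\,\exp\big(j\,[\,m\log3+b\,C_0\,(4rh+1)^m\,]-cl/2\big)\ .$$

For $b\le b_0=C_0^{-1}(4rh+1)^{-m}$, this is at most $2n\,e^{-cl/4}$. Corollary 6.1 applies with rate $c/4$ and with $K=2n\,e^{ch}$, a choice that also covers $l<h$. □

## 7 Special case: models that admit an accurate tracker

The last result shows that if a local model can be tracked accurately at every step in principle, then it can be tracked efficiently.

**Theorem 7.1** *Assume that for every $k$ there is an estimator $\widehat X^k$, a function of the observations up to $k$, such that*

$$\mathbb P[\,\widehat X^k_v\ne X_v\text{ for all }v\in S\,]\le K\,\theta^{|S|}\qquad\text{with}\qquad\theta=(2d+2)^{-4}\ ,\quad K\ge1\ ,$$

*for every set $S$ of hidden nodes up to $k$. Then $\mathbb E\|\mu_k^N-\mu_k\|\le\varepsilon$ can be achieved for all $k$ at a cost polynomial in $nK/\varepsilon$. The polynomial depends on $d$ and $\kappa$ only.*

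The estimator need not be known or efficiently computable, since the filter does not use it. The factor $K$ leaves room for a few nodes about which nothing has been observed yet.

Proof. If two posterior samples disagree on a set of $l$ nodes, then one of them differs from $\widehat X^k$ on at least half of this set. Each sample has the same joint distribution with the observations as the true configuration. For a given set, the event therefore has probability at most $2\cdot2^l\,K\,\theta^{l/2}$. Summing over at most $n\,(d+1)^{2l}$ connected sets gives the bound $2nK\,2^{-l}$, and Corollary 6.1 applies. □

## A Entropy computations

**Lemma A.1** *Let $N\ge2$. For every population $\xi$, there is a random probability distribution $\nu$ such that*

$$\mathbb E\,\nu=\Gamma(\xi,\cdot)\qquad\text{and}\qquad\mathbb E\,[\mathcal M(\nu)+\mathcal C(\nu)]\le36\sqrt{L/N}\ .$$

Proof. For a signed measure $Q$ on pairs of particles, define the seminorm

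$$\mathcal B(Q)=\sum_{y,y'}|\,Q(y)\,R(y,y')-Q(y')\,R(y',y)\,|\le2\,\|Q\|_1\ .$$

By reversibility, each summand equals $(\pi\otimes\pi)(y)\,R(y,y')$ times the absolute difference of the density of $Q$ at $y$ and at $y'$. So $\mathcal B$ splits along the three terms of $R$. For $Q=\nu\otimes\nu$, the mutation term equals $\mathcal M(\nu)/4$. The crossover term is at least $\mathcal C(\nu)/4$, as one sees by summing over $y'$ inside the absolute value. Hence

$$\mathcal M(\nu)+\mathcal C(\nu)\le4\,\mathcal B(\nu\otimes\nu)\ .\tag{12}$$

Let $P_t$ be the distribution of the population $(Z^1,\dots,Z^N)$ after $t$ moves of Algorithm 1. It is exchangeable. Let $R_{12}$ denote $R$ acting on the first two particles, and let

$$d_t=H(P_t\mid\pi^{\otimes N})-H(P_tR_{12}\mid\pi^{\otimes N})\ .$$

Convexity and exchangeability give $H(P_{t+1}\mid\pi^{\otimes N})\le H(P_tR_{12}\mid\pi^{\otimes N})$, and (3) gives $H(P_0\mid\pi^{\otimes N})\le NL$. So the average of $d_t$ over $t<N^2$ is at most $L/N$.

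By reversibility and the chain rule, $d_t$ is the relative entropy of $P_t(\zeta)\,R_{12}(\zeta,\zeta')$ with respect to $(P_tR_{12})(\zeta')\,R_{12}(\zeta',\zeta)$. By Pinsker's inequality, these two distributions are within $\sqrt{2d_t}$ in $\ell^1$. Since $R_{12}(\zeta,\zeta)\ge1/2$, the diagonal terms alone give $\|P_t-P_tR_{12}\|_1\le2\sqrt{2d_t}$. Therefore

$$\sum_{\zeta,\zeta'}|\,P_t(\zeta)\,R_{12}(\zeta,\zeta')-P_t(\zeta')\,R_{12}(\zeta',\zeta)\,|\le3\sqrt{2d_t}\ .$$

For $0\le j\le N-2$, let $Q_j$ be the conditional distribution of $(Z^1,Z^2)$ given $Z^3,\dots,Z^{j+2}$. The left-hand side above equals $\mathbb E\,\mathcal B(Q_{N-2})$. By convexity, $\mathbb E\,\mathcal B(Q_j)\le3\sqrt{2d_t}$ for every $j$.

Let $h_j\in[0,L]$ be the conditional entropy of one particle given $j$ others. The mutual information between $Z^1$ and $Z^2$ given $Z^3,\dots,Z^{j+2}$ equals $h_j-h_{j+1}$. It is therefore at most $L/(N-1)\le2L/N$ for some $j$, depending on $t$. For this $j$, let $\nu$ be the common marginal of $Q_j$. Pinsker's inequality gives $\mathbb E\|Q_j-\nu\otimes\nu\|_1\le2\sqrt{L/N}$.

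Averaging over $t$ yields $\mathbb E\,\nu=\Gamma(\xi,\cdot)$ and

$$\mathbb E\,\mathcal B(\nu\otimes\nu)\le3\sqrt{2L/N}+4\sqrt{L/N}\le9\sqrt{L/N}\ .$$

The result follows from (12). □

**Lemma A.2** *If $\xi^1,\dots,\xi^N$ are independent with common distribution $\lambda$, then for any set $F$ of particles*

$$\mathbb E\,\Gamma(\xi,F)\le H(\lambda\mid\pi)+2\,\pi(F)\ .$$

Proof. Algorithm 1 preserves $\pi^{\otimes N}$, so the final population has relative entropy at most $N\,H(\lambda\mid\pi)$. All its marginals equal $\lambda'=\mathbb E\,\Gamma(\xi,\cdot)$. Relative entropy with respect to a product measure is superadditive, hence $H(\lambda'\mid\pi)\le H(\lambda\mid\pi)$. The variational formula for relative entropy, applied to the indicator of $F$, gives

$$\lambda'(F)\le H(\lambda'\mid\pi)+\log\big(1+(e-1)\,\pi(F)\big)\le H(\lambda\mid\pi)+2\,\pi(F)\ .\qquad\square$$
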